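\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A Short Proof of Convergence to Wardrop Equilibria in a Wormhole Attack Model with Monotone Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Clark, Bushnell and Poovendran modeled a network under wormhole attack as a set of sources that keep moving traffic to their fastest paths, and used passivity to argue that the traffic converges to a unique Wardrop equilibrium. In this paper, we give a direct convergence proof that applies one convexity inequality twice. For fixed, finite, nondecreasing link delays, it shows that the Beckmann potential is within $O(1/t)$ of its minimum and that the set of equilibria is globally asymptotically stable. The same argument gives stability in their joint model of in-band and out-of-band wormholes, under their monotonicity assumptions, when the compromised fraction of nodes starts at or below the adversary's optimum. The original convergence claims follow whenever the equilibrium is unique. Uniqueness of the path rates can fail even for strictly increasing delays, and a second short argument shows that, for fixed delays, every trajectory still converges to a single equilibrium. With an evolving in-band wormhole and several equilibria, we prove this last conclusion only when the distance of the compromised fraction from its limit is integrable in time.
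\end{abstract}

\section{Introduction}
\label{sec:intro}
A control loop that is closed over a wireless network depends on the delay of its packets. A wormhole attack manipulates this delay by offering an apparent shortcut, and then holding or dropping the traffic that takes it. The shortcut may be a private channel (out-of-band) or a tunnel between compromised nodes (in-band). Sources react to the delays they observe, and their reactions change those delays. A steady-state analysis of the attack is therefore meaningful only if the traffic settles.

Lee, Clark, Bushnell and Poovendran \cite{lee} studied this question for a rule in which each source drains its slower paths into its fastest one. Their main theorem \cite[Theorem 4.6]{lee} states that, for strictly increasing link delays, the path rates converge to the unique Wardrop equilibrium. They extend it to out-of-band, in-band and joint wormholes with mitigation \cite[Corollary 4.9, Theorems 5.3 and 6.1]{lee}. Their argument rewrites the network as a feedback interconnection, builds a storage function for each block, and invokes a passivity theorem.

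In this paper, we prove convergence directly. Let $V$ be the excess of the Beckmann potential over its minimum, and let $g$ be the Euclidean norm of the excess delays on the paths in use. Comparing the current allocation with the allocation a moment earlier, and then with an equilibrium, gives
\[
\dot V\le -g^2 \qquad\mbox{and}\qquad V\le Rg,
\]
where $R$ is the norm of the vector of source rates. Hence $V\le R^2/t$.

One part of the original statement has to be corrected. Strictly increasing delays determine the equilibrium link loads, but not the path rates (Example \ref{ex:many}). We therefore prove the original conclusion when the equilibrium is unique, and also treat the case in which it is not. Our contributions are the following.
\begin{itemize}
\item For fixed, finite, nondecreasing delays, we prove the bound $V\le R^2/t$ and global asymptotic stability of the equilibrium set (Theorem \ref{th:main}). The proof uses no passivity theorem, no invariance principle, and no continuity of the vector field. Ties may be broken arbitrarily, and a delay may take any intermediate value at a jump.
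\item Under the same assumptions, we prove that the path rates converge to a single equilibrium even when there are many (Theorem \ref{th:length}). This step is not needed when the equilibrium is unique.
\item Under the monotonicity assumptions of \cite{lee}, we prove global asymptotic stability of the equilibrium set of the joint wormhole model, for compromised fractions that start at or below the adversary's optimum (Theorem \ref{th:joint}). A fraction that starts higher never moves, so the fixed-delay results apply. When the fraction moves and there are several equilibria, we obtain a single limit under an additional integrability condition (Proposition \ref{prop:joint}).
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:fixed} treats fixed delays, including the out-of-band wormhole. Section \ref{sec:joint} treats in-band and joint wormholes, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:solutions} discusses solution concepts, and Appendix \ref{app:proof} proves Proposition \ref{prop:joint}.

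\section{Related Work}
\label{sec:related}
The flow dynamics and all wormhole and mitigation models used here are those of \cite{lee}, which builds on the passivity approach to flow control in \cite{wen}. The calculation in the proof of \cite[Theorem 4.6]{lee} shows that the flow allocation block is passive. It does not give the strict passivity that the stability argument invokes, since an input that ties all paths stops this block at every state. We use none of the lemmas of \cite{lee}.

The potential and its relation to Wardrop equilibria are due to Beckmann, McGuire and Winsten \cite{beckmann}. Lyapunov analysis of route swapping goes back to Smith \cite{smith}. The closest earlier method uses the potential as a Lyapunov function and then identifies the limit set by an invariance argument. This was done for broad classes of dynamics in \cite{sandholm,yang}, and for the best-response differential inclusion in \cite{bhs}. The rule of \cite{lee} is discontinuous at ties and at empty paths, so that method would require an invariance principle for discontinuous systems. We keep the potential and replace the invariance argument by the inequality $V\le Rg$.

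The ingredients of this replacement are standard in convex optimization. The bound on $V$ is the Frank--Wolfe gap \cite{fw} followed by the Cauchy--Schwarz inequality. Estimating the growth of $1/V$ is the usual analysis of gradient descent \cite{nesterov}, and appears in continuous time in \cite{wibisono}. Our observation is that these steps apply directly to the discontinuous rule of \cite{lee}, even while the in-band wormhole evolves.

Nonuniqueness of equilibrium path rates is known. Mertikopoulos and Moustakas \cite{mm} describe it in detail and prove that interior orbits of the replicator dynamics nevertheless converge, for smooth delays with positive derivative. Ghosh \cite[Proposition 2.1]{ghosh} obtains a single limit for best-response dynamics on polytopes when the potential is quadratic and strongly concave in each player's action. Both results concern other dynamics. Our proof of Theorem \ref{th:length} follows the idea of {\L}ojasiewicz and Kurdyka of bounding length through an inequality between value and slope. Convexity alone does not supply such an inequality \cite{bolte}. We obtain one from the finiteness of sign patterns, in the spirit of Hoffman's error bound \cite{hoffman} and of elementary vectors \cite[Section 22]{rock}. We are not aware of an earlier proof of Theorem \ref{th:length}.

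\section{Preliminaries}
\label{sec:model}
This section describes the network and the flow dynamics, and then derives the convexity inequality on which the proofs rest.

\subsection{Network Model}
There are $L$ links and $N$ paths. Source $i$ divides a constant rate $d_i>0$ among a nonempty set $\mathcal P_i$ of paths, and paths of different sources are regarded as distinct. The feasible allocations form the compact convex set
\[
X=\Big\{r\in\mathbb R^N:\ r\ge0,\ \sum_{P\in\mathcal P_i}r_P=d_i\ \mbox{ for all } i\Big\}.
\]
Put $D=\sum_i d_i$ and $R=(\sum_i d_i^2)^{1/2}$, so that $\|r\|_2\le R$ on $X$. The link loads are $z=Ar\in[0,D]^L$, where $A$ is the link-path incidence matrix.

Link $l$ has a nondecreasing delay function $f_l:[0,D]\to\mathbb R$, extended by its endpoint values outside $[0,D]$. A \emph{price vector} for $r$ is a vector $p$ with
\[
f_l(z_l-)\le p_l\le f_l(z_l+)\qquad\mbox{for all } l.
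\]
The choice $p_l=f_l(z_l)$ is always allowed, and it is the only one for continuous delays. We admit jumps because the detection penalty in \cite{lee} is a step function. Given $p$, the path delays are $q=A^Tp$, and the \emph{excess delay} of $P\in\mathcal P_i$ is
\[
e_P=q_P-\min_{P'\in\mathcal P_i}q_{P'}\ \ge 0 .
\]
Any two allocations have the same total at each source, so
\begin{equation}
\label{eq:shift}
p^TA(r-y)=e^T(r-y)\qquad\mbox{for all } r,y\in X.
\end{equation}

\begin{definition}
An allocation $r$ is a \emph{Wardrop equilibrium} if it has a price vector for which $e_P=0$ whenever $r_P>0$, that is, $e^Tr=0$. The set of equilibria is denoted $E$.
\end{definition}

\subsection{Flow Allocation Dynamics}
In \cite[Eq.~(1)]{lee}, each path in use loses flow at a rate equal to its excess delay, and one fastest path receives what the others lose. This conserves each source's total and lowers only positive rates, so it keeps $r$ in $X$. We also allow tied fastest paths to share the inflow.

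\begin{definition}
\label{def:trajectory}
A \emph{trajectory} is a locally absolutely continuous curve $r:[0,\infty)\to X$, with a measurable choice of price vectors $p(t)$ for $r(t)$, such that for almost every $t$ and every $P$,
\begin{equation}
\label{eq:rule}
\dot r_P=-e_P\,\mathbf 1(r_P>0)\ \mbox{ if } e_P>0,
\qquad
\dot r_P\ge0\ \mbox{ if } e_P=0 .
\end{equation}
\end{definition}

Every absolutely continuous solution in $X$ of the equation in \cite{lee} is a trajectory, however ties are broken (see also Appendix \ref{app:solutions}). A set is \emph{globally asymptotically stable} if every trajectory approaches it, and trajectories that start close enough to it remain in any prescribed neighborhood of it.

Define
\[
g=\Big(\sum_{P:\,r_P>0}e_P^2\Big)^{1/2}.
\]
Rule (\ref{eq:rule}) gives, almost everywhere,
\begin{equation}
\label{eq:speed}
e^T\dot r=-g^2,\qquad
\|\dot r\|_1=2\sum_{P:\,r_P>0}e_P\le2\sqrt N\,g .
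\end{equation}
Prices are bounded, so trajectories are Lipschitz. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
e^Ty\le Rg\qquad\mbox{for every $y\in X$ with the same support as $r$.}
\end{equation}

\subsection{The Potential}
The Beckmann potential is the convex, Lipschitz function
\[
\Psi(r)=\sum_l\int_0^{(Ar)_l}f_l(s)\,ds .
\]
Since $f_l$ is nondecreasing, $\int_a^{z_l}f_l\le p_l(z_l-a)$ for $a$ on either side of $z_l$. Summing over the links and using (\ref{eq:shift}) gives our basic inequality: for every price vector of $r$,
\begin{equation}
\label{eq:key}
\Psi(r)-\Psi(y)\le e^T(r-y)\qquad\mbox{for all } y\in X.
\end{equation}
The next lemma is the classical characterization of \cite{beckmann}.

\begin{lemma}
\label{lem:beckmann}
The set $E$ consists of the minimizers of $\Psi$ on $X$, and so is nonempty and compact. If every $f_l$ is strictly increasing on $[0,D]$, all equilibria have the same link loads.
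\end{lemma}
\begin{IEEEproof}
If $e^Tr=0$, then (\ref{eq:key}) shows that $r$ is a minimizer. Conversely, a minimizer $r$ satisfies the first-order condition $q^T(y-r)\ge0$ for all $y\in X$, where $q=A^Tp$ for some price vector $p$. For continuous delays, $q$ is simply $\nabla\Psi(r)$. In general, the condition holds for some subgradient $q$, and the subgradients of $\Psi$ are the vectors $A^Tp$ \cite[Theorems 27.4, 23.8 and 23.9]{rock}. Taking $y$ supported on fastest paths gives $e^Tr\le0$, so $r\in E$. For strictly increasing delays, $\Psi$ is a strictly convex function of the loads, which gives the last claim.
\end{IEEEproof}

By (\ref{eq:shift}), a price vector that certifies one equilibrium certifies every allocation with the same loads. Thus, for strictly increasing delays, if there is an equilibrium with $p_l=f_l(z_l)$, as in \cite{lee}, then $E$ is exactly the set of such equilibria. It need not be a single point, contrary to \cite[Lemma 4.4]{lee}.

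\begin{example}
\label{ex:many}
A source of rate $1$ sends through two consecutive stages, each made of two parallel links with $f_l(s)=s$. Label the paths $11,12,21,22$ by the links they use. For every $a\in[0,\frac12]$, the allocation $(a,\frac12-a,\frac12-a,a)$ puts load $\frac12$ on every link. Each of these allocations is an equilibrium and a rest point of the dynamics.
\end{example}

\section{Convergence for Fixed Delays and the Out-of-Band Wormhole}
\label{sec:fixed}
In this section, we first prove the main theorem. We then treat networks with several equilibria, and finally specialize to the out-of-band wormhole. Write $V=\Psi-\min_X\Psi$.

\subsection{Stability of the Flow Allocation}
\begin{theorem}
\label{th:main}
Let the delays $f_l:[0,D]\to\mathbb R$ be nondecreasing. Along every trajectory, $V(r(t))$ is nonincreasing and
\[
V(r(t))\le R^2/t\qquad\mbox{for all } t>0 .
\]
The set $E$ is globally asymptotically stable. In particular, if the equilibrium $r^*$ is unique, then $r(t)\to r^*$.
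\end{theorem}
\begin{IEEEproof}
The function $v(t)=V(r(t))$ is Lipschitz. Apply (\ref{eq:key}) at $r(t)$ with $y=r(s)$, divide by $t-s$, and let $s\uparrow t$. By (\ref{eq:speed}), for almost every $t$,
\begin{equation}
\label{eq:descent}
\dot v\le e^T\dot r=-g^2 .
\end{equation}
Apply (\ref{eq:key}) again, with $y$ a minimizer of $\Psi$. Since $e^Ty\ge0$, (\ref{eq:cs}) gives
\[
v\le e^Tr\le Rg .
\]
Thus $v$ is nonincreasing. If $v(t)>0$, then $(1/v)'=-\dot v/v^2\ge1/R^2$ almost everywhere on $[0,t]$, and so $v(t)\le R^2/t$.

Finally, $V$ is continuous, vanishes exactly on $E$, and by compactness has a positive lower bound outside each neighborhood of $E$. Hence $v\to0$ gives attraction, and the monotonicity of $v$ gives stability.
\end{IEEEproof}

This proves \cite[Theorem 4.6]{lee} for every network in which the unique equilibrium of that statement exists. The next subsection shows that the path rates converge in all other networks too.

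\subsection{Convergence When the Equilibrium Is Not Unique}
The proof above used (\ref{eq:cs}) with $y=r$. We now use it with $y$ taken from a fixed finite list.

\begin{theorem}
\label{th:length}
Let the delays $f_l:[0,D]\to\mathbb R$ be nondecreasing. Every trajectory has finite length and converges to a point of $E$.
\end{theorem}
\begin{IEEEproof}
Fix an equilibrium $r^*$, with loads $z^*$, and with prices $p^*$ and excess delays $e^*$ such that $e^{*T}r^*=0$. By (\ref{eq:shift}), $p^{*T}(Ay-z^*)=e^{*T}y$ for all $y\in X$. Therefore
\begin{equation}
\label{eq:split}
V(r)=\sum_l\int_{z_l^*}^{z_l}\big(f_l(s)-p_l^*\big)\,ds+\sum_P\int_0^{r_P}e_P^*\,ds .
\end{equation}

We first bound the integrands by a constant multiple of $g$. The \emph{type} of $r$ is the list of signs ($-$, $0$ or $+$) of the numbers $r_P$ and $z_l-z_l^*$. Choose one allocation of each of the finitely many types that occur in $X$. Let $\kappa>0$ be a lower bound for the nonzero numbers $y_P$ and $|(Ay)_l-z_l^*|$ over all chosen $y$. If $y$ is the chosen allocation with the type of $r$, then (\ref{eq:shift}) and (\ref{eq:cs}) give
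\begin{equation}
\label{eq:type}
\sum_l(p_l-p_l^*)\big((Ay)_l-z_l^*\big)+\sum_Pe_P^*y_P
=e^T(y-r^*)\le e^Ty\le Rg .
\end{equation}
Every term on the left is nonnegative, because $f_l$ is nondecreasing and $(Ay)_l-z_l^*$ has the sign of $z_l-z_l^*$. With $C=R/\kappa$, it follows that $|p_l-p_l^*|\le Cg$ if $z_l\ne z_l^*$, and that $e_P^*\le Cg$ if $r_P>0$. For $s$ strictly between $z_l^*$ and $z_l$, the value $f_l(s)$ lies between $p_l^*$ and $p_l$. So each integrand in (\ref{eq:split}) has absolute value at most $Cg$ inside its interval of integration.

We now bound the length. Let $h_1,\dots,h_{L+N}$ be the functions $|f_l-p_l^*|$ and the constants $e_P^*$, all regarded as functions on $[0,D]$. Fix $\gamma>0$. At any time $t$ with $g(t)\le\gamma$, (\ref{eq:descent}) and (\ref{eq:split}) give
\[
\int_t^\infty g^2\,d\tau\le V(r(t))\le\sum_j\int_0^D h_j\,\mathbf 1(h_j\le C\gamma)\,ds .
\]
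Letting $t$ approach the infimum of these times, we obtain
\begin{equation}
\label{eq:levels}
\int_0^\infty g^2\,\mathbf 1(g\le\gamma)\,d\tau\le\sum_j\int_0^D h_j\,\mathbf 1(h_j\le C\gamma)\,ds ,
\end{equation}
which is trivially true if there are no such times. Multiply by $\gamma^{-2}$ and integrate over $\gamma>0$. Since $\int_a^\infty\gamma^{-2}d\gamma=1/a$, and points with $g=0$ or $h_j=0$ contribute nothing, Tonelli's theorem gives
\[
\int_0^\infty g\,d\tau\le CD(L+N).
\]
By (\ref{eq:speed}), the trajectory has finite length and hence a limit. The limit lies in $E$ by Theorem \ref{th:main}.
\end{IEEEproof}

For strictly increasing delays, the path rates therefore always converge to a Wardrop equilibrium, and the limiting link loads do not depend on the initial allocation. Example \ref{ex:many} shows that the limiting path rates can depend on it.

\subsection{The Out-of-Band Wormhole and Its Mitigation}
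In \cite{lee}, an out-of-band wormhole with propagation time $\alpha_l>0$ drops a fraction $\phi_l$ of its packets, and a packet leash discards a fraction $\pi_l$ of the packets on link $l$. Both fractions are nondecreasing functions of the load with values in $[0,1)$. With a nonnegative, nondecreasing base delay $f_l$, the total delay is
\begin{equation}
\label{eq:oob}
\frac{f_l}{1-\pi_l}\ \mbox{ on a valid link},\qquad
\frac{\alpha_l}{1-\phi_l}+\Big(\frac1{1-\pi_l}-1\Big)f_l\ \mbox{ on a wormhole}.
\end{equation}

\begin{corollary}
For the delays (\ref{eq:oob}), the equilibrium set is globally asymptotically stable, and every trajectory converges to one of its points.
\end{corollary}
\begin{IEEEproof}
These delays are finite and nondecreasing, so Theorems \ref{th:main} and \ref{th:length} apply.
\end{IEEEproof}

\section{Convergence for In-Band and Joint Wormholes}
\label{sec:joint}
In this section, the delays change as the adversary compromises more nodes. Each compromise can only shorten a tunnel and thus lower the potential, so the proof of Theorem \ref{th:main} carries over. We treat the joint model, which contains the in-band model as a special case.

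\subsection{Delay and Adversary Models}
Let $x\in[0,1]$ be the fraction of compromised nodes. In \cite{lee}, an in-band wormhole has delay $\beta_l(x)f(z_l)$. The per-hop delay $f\ge0$ is nondecreasing, and the expected tunnel length $\beta_l\ge0$ is nonincreasing and continuously differentiable. The other links have the delays (\ref{eq:oob}). Detection adds a penalty $K\ge0$ to each valid or in-band link that is under suspicion. As in the proof of \cite[Proposition 5.2]{lee}, the indicator of suspicion is assumed to be a nondecreasing function of the load. Every link therefore has a delay of the form
\begin{equation}
\label{eq:joint}
F_l(z_l,x)=a_l(z_l)+\beta_l(x)\,b_l(z_l),
\end{equation}
where $a_l,b_l:[0,D]\to[0,\infty)$ are nondecreasing, and the second term is zero unless $l$ is an in-band wormhole. We identify the load variables in the blocks of \cite{lee} with the actual loads $Ar$.

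The adversary follows
\[
\dot x=\max\{-\beta'(x)-c_A,\,0\},
\]
where $c_A>0$ and $\beta$ is convex and continuously differentiable. For $x$ to remain a fraction we need $-\beta'(1)\le c_A$. Let $x^*$ be the smallest $x\in[0,1]$ with $-\beta'(x)\le c_A$; it maximizes $-\beta(x)-c_Ax$, which is the adversary's utility up to a constant. The speed is positive and nonincreasing below $x^*$, and zero from $x^*$ on. Hence $x(t)\uparrow x^*$ if $x(0)\le x^*$. If $x(0)>x^*$, then $x$ is constant and Section \ref{sec:fixed} applies. The state space on which $x^*$ can be attracting is thus $X\times[0,x^*]$.

\subsection{Stability Analysis}
Trajectories are as in Definition \ref{def:trajectory}, with prices at time $t$ taken from $F_l(\cdot,x(t))$. Let $\Psi_x$ be the potential of the delays $F_l(\cdot,x)$, and let $E$ and $V$ refer to the delays at $x^*$. By (\ref{eq:joint}), $\Psi_x$ is nonincreasing in $x$ on $X$, and
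\[
\delta(x)=\max_X\,(\Psi_x-\Psi_{x^*})\longrightarrow0\qquad\mbox{as } x\uparrow x^* .
\]

\begin{theorem}
\label{th:joint}
In the model above, every trajectory with $x(0)\le x^*$ satisfies
\begin{equation}
\label{eq:jointbound}
V(r(t))\le\delta(x(s))+\min\Big\{V(r(s)),\ \frac{R^2}{t-s}\Big\}\qquad\mbox{for } 0\le s<t .
\end{equation}
The set $E\times\{x^*\}$ is globally asymptotically stable in $X\times[0,x^*]$. In particular, if $E=\{r^*\}$, then $r(t)\to r^*$.
\end{theorem}
\begin{IEEEproof}
The function $u(t)=\Psi_{x(t)}(r(t))$ is Lipschitz. For $s\le t$ we have $\Psi_{x(s)}\ge\Psi_{x(t)}$, so (\ref{eq:key}) gives
\[
u(t)-\Psi_{x(s)}(y)\le e(t)^T(r(t)-y)\qquad\mbox{for all } y\in X .
\]
Taking $y=r(s)$, dividing by $t-s$ and letting $s\uparrow t$ gives $\dot u\le-g^2$ almost everywhere. Now fix $s$ and take $y=r^*\in E$. On $[s,\infty)$, the function $v=u-\Psi_{x(s)}(r^*)$ satisfies $\dot v\le-g^2$ and $v\le Rg$. As in Theorem \ref{th:main}, $v(t)\le R^2/(t-s)$. Consequently
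\[
\Psi_{x^*}(r(t))\le u(t)\le\min\Big\{\Psi_{x(s)}(r(s)),\ \Psi_{x(s)}(r^*)+\frac{R^2}{t-s}\Big\}.
\]
Subtracting $\Psi_{x^*}(r^*)$ gives (\ref{eq:jointbound}). Since $x(t)\uparrow x^*$, the choice $s=t/2$ gives attraction and the choice $s=0$ gives stability.
\end{IEEEproof}

When the equilibrium is unique, this proves \cite[Theorems 5.3 and 6.1]{lee}. For strictly increasing delays $F_l(\cdot,x^*)$, Lemma \ref{lem:beckmann} shows that the link loads converge to their unique equilibrium values in every case. For the path rates in networks with several equilibria, we have the following supplement.

\begin{proposition}
\label{prop:joint}
In Theorem \ref{th:joint}, suppose also that $\int_0^\infty(x^*-x(t))\,dt<\infty$. This holds, for example, if $\beta''(x^*)$ exists and is positive. Then $r(t)$ converges to a point of $E$.
\end{proposition}

The proof is in Appendix \ref{app:proof}.

\section{Conclusion}
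\label{sec:conclusion}
We derived the convergence results of \cite{lee} from one convexity inequality for the Beckmann potential, applied to the recent past and to an equilibrium. Under the monotonicity assumptions of that paper, wormholes and their mitigation only change the delay functions, so no separate storage functions are needed. The original claim of unique equilibrium path rates is false in general. For fixed nondecreasing delays, the path rates nevertheless converge to a single equilibrium. We have not determined whether the integrability condition in Proposition \ref{prop:joint} can be removed.

\appendices
\section{Background on Solution Concepts}
\label{app:solutions}
The proofs above do not use this appendix. It shows that, for delays that are continuous in the load, Definition \ref{def:trajectory} includes all Filippov solutions, and that trajectories exist from every initial allocation.

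Fix a measurable tie-breaking rule and define the vector field of \cite{lee} on $\mathbb R^N$, with no outflow from paths with $r_P\le0$. The field is bounded and measurable. Such a field has a Filippov solution on $[0,\infty)$ from every initial point, and the velocity of any such solution lies almost everywhere in the closed convex hull of the limits of the field at nearby points \cite{filippov}. Since $e$ is continuous in $r$, every vector $w$ in this hull has zero sum on each $\mathcal P_i$ and satisfies
\[
w_P\ge-e_P,\qquad w_P\ge0\ \mbox{ if } r_P<0,\qquad w_P=-e_P\ \mbox{ if } r_P>0 \mbox{ and } e_P>0 .
\]
A solution that starts in $X$ therefore stays in $X$. It satisfies (\ref{eq:rule}), because $\dot r_P=0$ almost everywhere on the set of times where $r_P=0$.

For delays with jumps, our convention fills in the jump of the price, rather than convexifying the vector field. Our results then hold for every trajectory in that sense, including every absolutely continuous solution in $X$ of the original equation. Existence of solutions in this case is not addressed here or in \cite{lee}.

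\section{Proof of Proposition \ref{prop:joint}}
\label{app:proof}
\begin{IEEEproof}
Put $\varepsilon(t)=x^*-x(t)$, which is nonnegative and nonincreasing. If $\varepsilon(0)>0$, then $c_A=-\beta'(x^*)$ and $\dot\varepsilon=\beta'(x^*-\varepsilon)-\beta'(x^*)$. So $\beta''(x^*)>0$ implies exponential decay, and hence integrability.

Now assume that $\varepsilon$ is integrable, and let $G=g+\varepsilon$ and $v(t)=V(r(t))$. Below, $C_1,\dots,C_4$ are positive constants independent of $t$ and $\gamma$. By (\ref{eq:joint}), the delays at $x(t)$ and at $x^*$ differ by at most $C_1\varepsilon(t)$. Hence $r(t)$ has a price vector $\bar p$ for the delays at $x^*$ with $\|\bar p-p\|_\infty\le C_1\varepsilon$. Applying (\ref{eq:key}) to $\Psi_{x^*}$ and using (\ref{eq:speed}) gives, almost everywhere,
\[
\dot v\le\bar p^TA\dot r\le-g^2+C_2\varepsilon g\le-\tfrac12g^2+\tfrac12C_2^2\varepsilon^2 .
\]
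Since $G^2\le2g^2+2\varepsilon^2$, it follows that
\[
\int_t^\infty G^2\,d\tau\le4v(t)+C_3\int_t^\infty\varepsilon^2\,d\tau .
\]

Use the notation of the proof of Theorem \ref{th:length} for the delays at $x^*$. Relation (\ref{eq:type}) still holds for the current prices $p$, since it uses only (\ref{eq:shift}) and (\ref{eq:cs}). Replacing $p$ by $\bar p$ makes every term on its left side nonnegative and changes their sum by at most $C_1LD\varepsilon$. The integrands in (\ref{eq:split}) are therefore at most $C_4G$ in absolute value. Moreover, $G(t)\le\gamma$ implies $\varepsilon\le\gamma$ on $[t,\infty)$. The argument for (\ref{eq:levels}) now gives
\[
\int_0^\infty G^2\,\mathbf 1(G\le\gamma)\,d\tau
\le4\sum_j\int_0^Dh_j\,\mathbf 1(h_j\le C_4\gamma)\,ds
+C_3\int_0^\infty\varepsilon^2\,\mathbf 1(\varepsilon\le\gamma)\,d\tau .
\]
Integrating against $\gamma^{-2}d\gamma$ yields
\[
\int_0^\infty G\,d\tau\le4C_4D(L+N)+C_3\int_0^\infty\varepsilon\,d\tau<\infty .
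\]
By (\ref{eq:speed}), $r(t)$ has a limit, and the limit lies in $E$ by Theorem \ref{th:joint}.
\end{IEEEproof}

\end{document}
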